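# What One Aggregation Can Achieve under the Pseudo-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) measure data heterogeneity in federated learning by a pseudo-Lipschitz constant $L_h$. They observe that one aggregation solves the problem when $L_h=0$, whatever the gradient divergence $\zeta$. We determine what one aggregation achieves when $L_h>0$. Let $\mathcal F$ be the initial gap, $d$ the dimension, and $\kappa=\zeta^2/(\mathcal FL_h)$. For non-convex objectives and at least three workers, the minimax squared gradient norm of an average of local models has order $\mathcal FL_h\min\{\kappa,\kappa^{1/3},\log(d+\kappa)\}$, capped by the guarantee of the initial model. For two workers, the order is $\mathcal FL_h\log(1+\kappa)$, with the same cap. We then allow arbitrary $S$-bit messages and an arbitrary server. For $\kappa\ge d$ and $S$ between roughly $d^2$ and $e^{cd}$, the minimax error has order $\mathcal FL_h\log(d/\log S)$, again capped. Thus one matrix per worker removes all dependence on $\zeta$, and $\exp(d^{0.99})$ bits improve on it by only a constant factor.

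## 1 Introduction

In federated learning (FL), $N\ge2$ workers hold objectives $F_1,\dots,F_N$ and cooperate with a server on the problem
$$\min_{x\in\mathbb R^d} f(x),\qquad f:=\frac1N\sum_{i=1}^NF_i .$$
Wang et al. (2024) analyze FedAvg through the *heterogeneity-driven pseudo-Lipschitz constant* $L_h$. This constant compares the average of the local gradients, taken at different models, with the global gradient at the averaged model. It can be far below the smoothness constant $L_g$ of $f$.

**The existing theory covers a single aggregation only at $L_h=0$.** For quadratics with a common Hessian, $L_h=0$, and Wang et al. point out that workers can train separately and average once, however large $\zeta$ is. Their general bound (their Theorem 4.3) does not extend this conclusion. For one round, its first term has order at least $\mathcal FL_g$, which the initial model already guarantees. We therefore ask: *how well can the workers do with one upload each when $L_h$ is small but positive?*

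**A small $L_h$ does not force a nearly constant Hessian.** The condition controls second differences of $\nabla f$. Curvature may change by about $L_h$ whenever the length scale doubles, and these changes can accumulate in exponentially many directions. This produces the logarithms in our lower bounds. It also means that gradients taken very far away determine the nearby curvature up to a logarithmic multiple of $L_h$, which our algorithms exploit.

**Contribution of this paper.**

1. We find the minimax error of one-shot model averaging, up to absolute constants, for all values of the parameters. Its dependence on large $\zeta$ is logarithmic. The dimension enters for three or more workers, but not for two.
2. We give a protocol with $\tilde O(d^2)$ bits per worker whose error is $O(\mathcal FL_h\log(2d))$, with no bound on $\zeta$.
3. We prove a lower bound for arbitrary one-shot protocols. For large $\zeta$, it gives the exact order of the trade-off between error and message length, from nearly quadratic to exponential lengths.

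## 2 Related Work

One-shot averaging was analyzed for identically distributed data by Zinkevich et al. (2010) and Zhang et al. (2013). Salehkaleybar et al. (2021) and Sharifnassab et al. (2021) obtained rates for general messages in that statistical setting. Arjevani and Shamir (2015) proved that one round can require $\Omega(d^2)$ bits for quadratics whose Hessians differ by as much as the smoothness constant. Recent work under second-order heterogeneity, such as Patel et al. (2026), studies local SGD itself. To our knowledge, the one-shot minimax error under $L_h$ has not been studied. Appendix A gives further comparisons and the sources of our tools.

## 3 Preliminaries

The initial model is $0$. We write $G_i=\nabla F_i$, $G=\nabla f$, $g_i=G_i(0)$ and $g=G(0)$. The letters $c,C$ denote positive absolute constants, which are also hidden by $\lesssim$, $\gtrsim$ and $\asymp$. The assumptions are those of Wang et al. (2024), with all parameters positive.

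**Assumption 3.1 (Global Smoothness and Initial Gap).** $G$ is $L_g$-Lipschitz, and $f(0)-\inf f\le\mathcal F$.

**Assumption 3.2 (Pseudo-Lipschitz Condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,
$$\Big\|\frac1N\sum_iG_i(x_i)-G(\bar x)\Big\|^2\le\frac{L_h^2}{N}\sum_i\|x_i-\bar x\|^2 .$$

**Assumption 3.3 (Gradient Divergence).** $\|G_i(x)-G(x)\|\le\zeta$ for all $i$ and $x$.

We set $\kappa:=\zeta^2/(\mathcal FL_h)$. The value $\zeta=\infty$ means that Assumption 3.3 is dropped.

Local computation is unlimited, so each worker knows its own $F_i$ exactly. All parties know the parameters and may share randomness. We consider two kinds of measurable one-shot protocols.

- In an *averaging protocol*, worker $i$ computes an integrable local model $x_i$, and the output is $\hat x=\frac1N\sum_ix_i$. This includes one round of FedAvg with any number of local steps and any local and global learning rates.
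- In an *$S$-bit protocol*, each worker sends $S\ge1$ bits, and the server computes $\hat x$ from the messages in any way.

The error of a protocol is the supremum of $\mathbb E\|G(\hat x)\|^2$ over instances satisfying the assumptions. We write $\mathcal E_{\rm avg}$ and $\mathcal E_S$ for the infima over the two classes. Returning $0$ gives error at most $2\mathcal FL_g$.

## 4 Main Results

All proofs are in Appendix B.

**Theorem 4.1 (One-Shot Model Averaging).** For every $d\ge1$ and $\zeta<\infty$,
$$\mathcal E_{\rm avg}\asymp\mathcal F\min\{L_g,\ L_h\Phi\},\qquad
\Phi=\begin{cases}\log(1+\kappa),&N=2,\\ \min\{\kappa,\ \kappa^{1/3},\ \log(d+\kappa)\},&N\ge3.\end{cases}$$

**Three regimes of heterogeneity.** Let $N\ge3$. For $\kappa\le1$, it is optimal to let one worker solve its own problem. For $1\le\kappa\lesssim\log^3d$, it is optimal to average local proximal points, and the error has the familiar drift form $(\mathcal FL_h\zeta)^{2/3}$. For larger $\kappa$, the following method replaces this power of $\zeta$ by a logarithm.

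**Algorithm 1 (Smoothed Newton Averaging).** Set
$$q=\lceil\log_2(6(1+\kappa)\sqrt d)\rceil,\quad\Lambda=3L_h(q+3),\quad r=\sqrt{\mathcal F/\Lambda},\quad\rho=6(1+\kappa)r .$$
With $z\sim\mathcal N(0,I_d)$, worker $i$ computes
$$A_i=\rho^{-1}\,\mathbb E[G_i(\rho z)z^\top],\qquad x_i=-(A_i+3\Lambda I)^{-1}g_i .$$
The server averages the $x_i$.

**Independence of $\zeta$ is lost as soon as $L_h>0$.** For every fixed $L_h>0$, the error $\mathcal E_{\rm avg}$ reaches the trivial order $\mathcal FL_g$ as $\zeta\to\infty$. Longer messages restore this independence.

**Theorem 4.2 (Longer Messages).** Let $\ell=\log(Nd(2+L_g/L_h))$ and $S\ge Cd^2\ell^2$. Then, even for $\zeta=\infty$,
$$\mathcal E_S\lesssim\mathcal FL_h\log\Big(2+\frac d{\log S}\Big).$$

**Theorem 4.3 (Lower Bound for Arbitrary Messages).** If $\log(NS)\le cd$, then
$$\mathcal E_S\gtrsim\mathcal F\min\Big\{L_g,\ \ L_h\log(1+\kappa),\ \ L_h\Big(\frac d{\sqrt{NS}}+\log\frac d{\log(NS)}\Big)\Big\}.$$

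Comparing the three theorems gives the following.

**Corollary 4.4.** Let $d\ge C$ and $\kappa\ge d$.

(a) If $\max\{N,Cd^2\ell^2\}\le S\le e^{cd}$, then
$$\mathcal E_S\asymp\mathcal F\min\{L_g,\ L_h\log(d/\log S)\}.$$

(b) If $NS\le(d/\log\kappa)^2$, or if $\kappa\le d^{10}$ and $NS\le\exp(d^{0.99})$, then $\mathcal E_S\gtrsim\mathcal E_{\rm avg}$.

**One vector can be as useful as an almost exponential message.** By part (b), averaging is optimal against all protocols with $\exp(d^{0.99})$ bits when $d\le\kappa\le d^{10}$. Non-convexity is not the cause: all our lower bounds use strongly convex instances with condition number below $1.03$.

## 5 Discussions

**Polynomial approximation.** For a map $H$, let $[H]$ be the least constant such that
$$\|H(x+h)+H(x-h)-2H(x)\|\le[H]\,\|h\|\qquad\text{for all }x,h .$$
This is the seminorm of Zygmund (1945). Lemma B.1 shows that $[G]\le3L_h$.

For Lipschitz $H:\mathbb R^d\to\mathbb R^d$, let $H_\rho(x)=\mathbb EH(x+\rho z)$. Define $\mathcal T_{n,\rho}H$ as the degree-$n$ Taylor polynomial of $H_\rho$ at $0$, with its constant term replaced by $H(0)$.

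**Proposition 5.1.** For all integers $n\ge1$ and $q\ge0$, and all $\|x\|\le\rho\sqrt n/3$,
$$\|H(x)-\mathcal T_{n,\rho}H(x)\|\le[H]\big((q+2)\|x\|+2^{-q}\rho\sqrt d\big).$$

For $n\le d$, this gives error $O([H]\,r\log(2d/n))$ on a ball of radius $r$. Since $\mathcal T_{n,\rho}$ is linear, the workers' polynomials average to the polynomial of $G$. Only the regularity of the global gradient matters.

**Hessian similarity cannot replace $L_h$.** Take $K=1$ and $NS\approx e^{cd}$ in Case 1 of Appendix B.7. After rescaling, each $G_i-G$ is $O(e^{-c'd}L_g)$-Lipschitz for an absolute $c'>0$, and $\zeta^2=O(\mathcal FL_g)$. The error is still $\Omega(\mathcal FL_g)$. Exponentially close Hessians therefore give no one-shot gain, whereas a small $L_h$ does.

**The logarithms are the price of uploading once.** Suppose a first round broadcasts $g$. By Lemma B.1, worker 1 then knows $G$ to within $\sqrt NL_hr$ on a ball of radius $r$. The selection rule in Appendix B.6 lets it upload a point with error $O(\sqrt N\mathcal FL_h)$, independently of $d$ and $\zeta$.

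**Limitations.** We do not optimize local computation, and we report no experiments. Our protocols use the assumptions far from the initial model, so estimates of $L_h$ along a training trajectory do not certify them. For arbitrary messages and $N\ge3$, a gap remains when $\kappa$ is large but subpolynomial in $d$.

## 6 Conclusion

One aggregation solves the problem at $L_h=0$. For $L_h>0$ and large gradient divergence, the best averaging protocol has error of order $\mathcal FL_h\log(d+\kappa)$ when $N\ge3$, up to the trivial cap. Messages of nearly quadratic length remove $\kappa$. Reducing the remaining $\log d$ by more than a constant factor requires $\exp(d^{1-o(1)})$ bits.

# Appendix

## A Additional Details of Related Work

Inequalities close to Assumption 3.2 appear in Gruntkowska et al. (2024) and Marumo and Takeda (2024), for iterative methods.

Nearly linear maps at distance $\log d$ from every linear map are classical (Kalton and Peck, 1979). Brudnyi and Kalton (2000) proved that the Whitney constant for quadratic approximation on the Euclidean ball has order $\log d$. This is the closest precedent for the case $n=1$ of Proposition 5.1. We need, in addition, a linear approximation operator and the dependence on the degree. Lemma B.4 adapts the Kalton–Peck map to an overcomplete dictionary. Our dyadic averaging arguments follow the tradition of Enflo et al. (1975).

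Hiding the solution in one row of a random matrix is the idea of Arjevani and Shamir (2015). In their instance, only one party knows the matrix. A small $L_h$ forces all workers to know it approximately, so we split the row index between them, as in the addressing problems of Babai et al. (2003). The Gaussian estimate inside Lemma B.6 is standard in distributed estimation (Barnes et al., 2020). Recovering a sum from residues is in the spirit of Körner and Marton (1979).

## B Proofs

### B.1 Technical Novelty

(1) Smoothing at radius $\rho$ makes the workers' Hessians agree to within $\zeta/\rho$, while the approximation error grows only as $\log\rho$.

(2) We store a very large table in the curvature of a function with small $L_h$. Workers hold slightly different copies. The minimizer reveals one entry, whose index no worker can identify.

### B.2 Additional Lemmas

Write $Z=3L_h$, and let $\operatorname{Lip}$ denote the Lipschitz constant. Note that $[H]\le2\operatorname{Lip}(H)$.

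**Lemma B.1 (Second Differences).**
(a) Assumptions 3.1 and 3.2 imply $[G]\le Z$ and $\operatorname{Lip}(G_i-G)\le\sqrt NL_h$.
(b) If $G$ is Lipschitz and $\operatorname{Lip}(G_i-G)\le\delta$ for all $i$, then Assumption 3.2 holds with $L_h=\delta+2[G]$.

**Lemma B.2 (Increments).** Let $\Delta_t(y,h)=(H(y+th)-H(y))/t$. For integers $0\le j\le q$,
$$\|\Delta_{2^j}(y,h)-(H(h)-H(0))\|\le[H]\big((q+1)\|h\|+2^{-q}\|y\|\big).$$

**Lemma B.3 (Stationarity Test).** Under Assumptions 3.1 and 3.2,
$$\langle G(x),x\rangle\ge-\mathcal F/2-Z\|x\|^2/4\qquad\text{for all }x.\tag{1}$$
If $\lambda\ge Z$, $\eta\ge0$ and $\|G(x)+\lambda x\|\le\frac\lambda4\|x\|+\eta$, then
$$\lambda\|x\|\le\sqrt{\lambda\mathcal F}+2\eta,\qquad\|G(x)\|\le2\sqrt{\lambda\mathcal F}+4\eta.$$

For the lower bounds, fix $K\ge1$ and $\tau=e^{-K}$.

**Lemma B.4 (Hidden Directions).** Let $v_1,\dots,v_m$ be unit vectors with $|\langle v_i,v_j\rangle|\le\tau^2/8$ for $i\ne j$. For $\theta\in\mathbb R^m$, put
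$$P_\theta(x)=\frac{\|x\|^2}K\sum_j\theta_j\,\psi\Big(\frac{\langle v_j,x\rangle}{\|x\|}\Big),\qquad\psi(s)=\int_0^st\log_+\frac{|t|}\tau\,dt,$$
with $P_\theta(0)=0$. Then $P_\theta$ is even and $C^1$, and
$$\operatorname{Lip}(\nabla P_\theta)\le C\|\theta\|_\infty,\qquad[\nabla P_\theta]\le C\|\theta\|_\infty/K,\qquad\nabla P_\theta(v_j)=\beta\theta_jv_j,$$
where $\beta=1-\frac{1-\tau^2}{2K}\in[\frac12,1]$. Also, $\nabla P_\theta(x)=0$ if $|\langle v_j,x\rangle|\le\tau\|x\|$ for all $j$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\chi(x)=\chi_0(K^{-1}\log\|x\|)$. Split the workers into two or three teams, with team $k$ containing a fraction $\pi_k\ge1/5$ of them. Every worker in team $k$ receives
$$F^{(k)}(x)=\tfrac12\|x\|^2+a\chi(x)P_k(x)-\langle u_k,x\rangle/\pi_k.\tag{2}$$
With $u=\sum_ku_k$ and $W=\nabla(\chi\sum_k\pi_kP_k)$, we have $G(x)=x-u+aW(x)$.

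**Lemma B.5 (Hard Instances).** Suppose the $P_k$ are $C^1$ and positively 2-homogeneous, with
$$\operatorname{Lip}(\nabla P_k)\le C_0,\qquad[\nabla P_k]\le C_0/K,\qquad\operatorname{Lip}(\nabla P_k-\nabla P_l)\le C_0/K$$
for an absolute constant $C_0$. Suppose $\|u\|\le1$ and $\|u_k\|\le U$, where $U\ge1$.

For a suitable $a>0$ depending only on $C_0$, we have $\operatorname{Lip}(aW)\le1/100$, and the assumptions hold with
$$(\mathcal F,L_g,L_h,\zeta)=(1,\,2,\,C/K,\,\zeta_0),\qquad\zeta_0=6U+e^{2K}.$$
If all $P_k$ coincide, we may take $\zeta_0=6U$. The minimizer $x^*$ lies where $\chi=1$, and $\|x-x^*\|\le2\|G(x)\|$ for all $x$.

**Lemma B.6 (Hidden Row).** Let $\theta,\xi^1,\xi^2\in\mathbb R^{m\times p}$ and $z\in\mathbb R^{d'}$ be standard Gaussian, and let $J$ be uniform on $\{1,\dots,m\}$, all independent. Fix unit vectors $v_j\in\mathbb R^{d'}$ and $\sigma,\nu>0$. For $k=1,2$, let $\Pi_k$ be a $B$-bit function of
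$$Y^k=\theta+\sigma\xi^k\qquad\text{and}\qquad u_k=v_J/2+(-1)^k\nu z .$$
Write $\theta_J$ for row $J$ of $\theta$. Every $\varphi=\varphi(\Pi_1,\Pi_2,J)$ in the unit ball of $\mathbb R^p$ satisfies
$$\mathbb E\langle\varphi,\theta_J\rangle\le\frac2\sigma\sqrt{\frac{2B}m}\;e^{1/(8\nu^2)} .$$

### B.3 Proofs of the Lemmas

**Proof of Lemma B.1.** (a) Let $p=\lfloor N/2\rfloor$. Assign $x+h$ to $p$ workers, $x-h$ to $p$ others, and $x$ to any remaining worker, uniformly at random. Averaging Assumption 3.2 over assignments gives
$$\frac pN\|G(x+h)+G(x-h)-2G(x)\|\le L_h\sqrt{2p/N}\,\|h\| .$$
Since $N/p\le3$, we get $[G]\le Z$.

Assigning $x+h$ to worker $i$ and $x$ to all others gives
$$\|G_i(x+h)-G_i(x)-N(G(x+h/N)-G(x))\|\le\sqrt NL_h\|h\|.$$
Hence $G_i$ is Lipschitz, and $\|DG_i-DG\|\le\sqrt NL_h$ almost everywhere.

(b) Let $v^2=\frac1N\sum_i\|x_i-\bar x\|^2$. Since $\sum_i(G_i-G)(\bar x)=0$, we have $\|\frac1N\sum_i(G_i-G)(x_i)\|\le\delta v$.

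Let $X_k$ be the mean of $2^k$ independent uniform draws from $x_1,\dots,x_N$, and let $X_k'$ be an independent copy. Then
$$\|\mathbb EG(X_k)-\mathbb EG(X_{k+1})\|\le\tfrac14[G]\,\mathbb E\|X_k-X_k'\|\le\tfrac{\sqrt2}4[G]\,2^{-k/2}v .$$
Sum over $k\ge0$ and use $\mathbb EG(X_k)\to G(\bar x)$. This gives $\|\frac1N\sum_iG(x_i)-G(\bar x)\|\le2[G]v$. ∎

**Proof of Lemma B.2.** By definition, $\|\Delta_{2t}(y,h)-\Delta_t(y,h)\|\le[H]\|h\|/2$. The pairs $\{y+th,0\}$ and $\{y,th\}$ have the same midpoint, so
$$\|\Delta_t(y,h)-\Delta_t(0,h)\|\le[H](\|h\|+\|y\|/t).$$
Double $t$ from $2^j$ to $2^q$, move the base point to $0$, and halve $t$ down to $1$. ∎

**Proof of Lemma B.3.** Inequality (1) follows from
$$-\mathcal F\le f(2x)-f(0)=\int_0^1\langle G(x+sx)+G(x-sx),x\rangle\,ds\le2\langle G(x),x\rangle+\tfrac Z2\|x\|^2 .$$
The additional hypothesis gives $\langle G(x),x\rangle\le-\frac34\lambda\|x\|^2+\eta\|x\|$. With (1), this yields $\lambda\|x\|^2\le\mathcal F+2\eta\|x\|$, and the first bound follows. For the second, use $\|G(x)\|\le\frac54\lambda\|x\|+\eta$. ∎

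**Proof of Lemma B.4.** Assume $\|\theta\|_\infty\le1$. Any set of at most $8/\tau^2$ of the $v_j$ has Gram matrix of norm at most $2$. On such a set,
$$\Big\|\sum_jc_jv_j\Big\|^2\le2\sum_jc_j^2,\qquad\sum_j\langle v_j,h\rangle^2\le2\|h\|^2.\tag{3}$$
Call $j$ *active* at $x$ if $|\langle v_j,x\rangle|>\tau\|x\|$. By (3), fewer than $2/\tau^2$ indices are active at any point. So (3) applies to the union of the active sets of any three points.

Differentiation gives
$$K\nabla P_\theta(x)=\Omega_{\|x\|}(x)-\tfrac12\phi(x/\|x\|)\,x,$$
where
$$\Omega_\varrho(x)=\sum_j\theta_j\omega_\varrho(\langle v_j,x\rangle)v_j,\quad\omega_\varrho(t)=t\log_+\frac{|t|}{\tau\varrho},\quad\phi(y)=\sum_j\theta_j(\langle v_j,y\rangle^2-\tau^2)_+ .$$
This expression tends to zero at the origin and gives the stated values of $\nabla P_\theta$. By (3), $\phi$ is bounded by $2$ and is $4$-Lipschitz on the unit sphere. The second term is therefore $C$-Lipschitz.

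For the first term, (3) shows that whenever $\varrho\ge\|y\|$,
$$\|\Omega_\varrho(y)-\Omega_{\|y\|}(y)\|\le2\|y\|\log(\varrho/\|y\|)\le2(\varrho-\|y\|).\tag{4}$$
Given two points, let $\varrho$ be the larger norm. Since $\omega_\varrho$ is $(K+1)$-Lipschitz on $[-\varrho,\varrho]$, (3) and (4) show that the first term is $(2K+4)$-Lipschitz.

Given $x$ and $x\pm h$, take $\varrho=\|x\|+\|h\|$. By (4), passing to $\Omega_\varrho$ changes the second difference by at most $16\|h\|$. For scalars $t'\in\{t,t\pm b\}$ and $s=|t|+|b|$,
$$\Big|\omega_\varrho(t')-t'\log_+\frac s{\tau\varrho}\Big|\le|t'|\log\frac s{|t'|}\le2|b| .$$
The subtracted function is linear in $t'$, so $[\omega_\varrho]\le8$. By (3), the second difference of $\Omega_\varrho$ at our three points is at most $16\|h\|$. Dividing by $K$ finishes the proof. ∎

**Proof of Lemma B.5.** Let $P$ be 2-homogeneous with $\operatorname{Lip}(\nabla P)=L$. Then $\|\nabla P(x)\|\le L\|x\|$ and $|P(x)|\le L\|x\|^2$. Also $\|\nabla^j\chi(x)\|\le C/(K\|x\|^j)$ for $j=1,2$. Hence
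$$\operatorname{Lip}(P\nabla\chi)\le CL/K,\qquad\operatorname{Lip}(\chi\nabla P)\le CL.$$

Let $\chi^*$ be the value of $\chi$ at radius $\varrho=\|x\|+\|h\|$. For $y\in\{x,x\pm h\}$,
$$\|(\chi(y)-\chi^*)\nabla P(y)\|\le\frac{CL}K\|y\|\log\frac\varrho{\|y\|}\le\frac{2CL}K\|h\| .$$
Thus $\operatorname{Lip}(\nabla(\chi P))\le CL$ and $[\nabla(\chi P)]\le[\nabla P]+CL/K$.

Choose $a$ so that each $a\nabla(\chi P_k)$ is $\frac1{100}$-Lipschitz. Lemma B.1(b) gives $L_h\le C/K$. Each $\nabla(\chi P_k)$ vanishes at $0$ and outside radius $e^{2K}$, which gives $\zeta_0$. The remaining claims hold because $f$ is $0.99$-strongly convex and $1.01$-smooth, with $\|G(0)\|\le1$. ∎

**Proof of Lemma B.6.** The centered Gaussian matrix $\theta-(\xi^1+\xi^2)/\sigma$ is uncorrelated with $Y^1$ and $Y^2$. It is therefore independent of $(Y^1,Y^2,J,z)$, and
$$\mathbb E\langle\varphi,\theta_J\rangle=\sigma^{-1}\sum_{k=1}^2\mathbb E\langle\varphi,\xi_J^k\rangle .$$
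Fix $k$ and let $\mu=\mathbb E[\xi^k\mid\Pi_k,\theta,u_k]$. Further conditioning on $J$ and the other team's input does not change $\mu$. So $\mathbb E\langle\varphi,\xi^k_J\rangle\le\mathbb E\|\mu_J\|$.

For a standard Gaussian $\xi$ and an event $E$, Jensen's inequality gives
$$e^{\langle y,\mathbb E[\xi\mid E]\rangle}\le e^{\|y\|^2/2}/\mathbb P(E)\qquad\text{for all }y.$$
Hence $\|\mathbb E[\xi\mid E]\|^2\le2\log(1/\mathbb P(E))$. Apply this to each value of $\Pi_k$, with $\theta$ and $u_k$ fixed. The entropy of $\Pi_k$ is at most $B$, so the functions $b_j(y)=\mathbb E[\|\mu_j\|\mid u_k=y]$ satisfy $\sum_jb_j(y)^2\le2B$.

The density of $\mathcal N(v_j/2,\nu^2I)$ relative to $\mathcal N(0,\nu^2I)$ has $L^2$ norm $e^{1/(8\nu^2)}$. By Cauchy–Schwarz,
$$\mathbb E\|\mu_J\|=\mathbb E\,b_J(u_k)\le\sqrt{2B/m}\;e^{1/(8\nu^2)}.\qquad∎$$

### B.4 Proof of Proposition 5.1

Apply Lemma B.2 with $j=0$ and $y=\rho z$, and take expectations:
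$$\|H_\rho(x)-H_\rho(0)-H(x)+H(0)\|\le[H]\big((q+1)\|x\|+2^{-q}\rho\sqrt d\big).$$
It remains to bound the Taylor remainder of $H_\rho$ by $[H]\|x\|$.

Write $x=\rho\alpha v$ with $\|v\|=1$ and $0\le\alpha\le\sqrt n/3$. Let $\Gamma(s)=\mathbb EH(\rho sv+\rho z^\perp)$, where $z^\perp$ is the part of $z$ orthogonal to $v$. Then $[\Gamma]\le\rho[H]$. Expand $\Gamma=\sum_jc_jh_j$ in orthonormal Hermite polynomials. For a standard normal $\xi$,
$$H_\rho(x)=\mathbb E\,\Gamma(\xi+\alpha)=\sum_jc_j\alpha^j/\sqrt{j!}.$$

Let $\xi'$ be an independent copy of $\xi$. The second difference
$$\Gamma\Big(\frac{\xi+\xi'}{\sqrt2}\Big)+\Gamma\Big(\frac{\xi-\xi'}{\sqrt2}\Big)-2\Gamma\Big(\frac\xi{\sqrt2}\Big)$$
has $L^2$ norm at most $\rho[H]$. For even $l\ge2$, the Hermite addition formula shows that its coefficient on $h_{j-l}(\xi)h_l(\xi')$ is $2^{1-j/2}\binom jl^{1/2}c_j$. For each $j\ge2$, the squared norms of these coefficients sum to $(2-2^{2-j})\|c_j\|^2\ge\|c_j\|^2$. Therefore
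$$\sum_{j\ge2}\|c_j\|^2\le\rho^2[H]^2.$$

For $j>n$, we have $\alpha^{2j}/j!\le\alpha^2(e\alpha^2/(j-1))^{j-1}\le\alpha^23^{1-j}$. By Cauchy–Schwarz, the remainder is at most $\rho[H]\alpha=[H]\|x\|$. ∎

### B.5 Proof of Theorem 4.1

**Upper bound $\kappa$.** Since $\inf\|G\|=0$, worker 1 can find $y$ with $\|G_1(y)\|\le2\zeta$. It sends $Ny$, and the others send $0$. The error is at most $9\zeta^2=9\mathcal FL_h\kappa$. For the other upper bounds, we may assume $\kappa\ge1$.

**Upper bound $\kappa^{1/3}$.** Let $\lambda=Z\kappa^{1/3}$, and let $x_i$ minimize $F_i+\frac\lambda2\|\cdot\|^2$. Since
$$F_i(x)-F_i(0)\ge-\mathcal F-\zeta\|x\|,\tag{5}$$
a minimizer exists and satisfies $\lambda\|x_i\|\le\sqrt{2\lambda\mathcal F}+2\zeta$. As $G_i(x_i)=-\lambda x_i$, Assumption 3.2 gives
$$\|G(\hat x)+\lambda\hat x\|\le L_h\max_i\|x_i\|\le\sqrt{\lambda\mathcal F}.$$
Lemma B.3 bounds the error by $36\lambda\mathcal F$.

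**Upper bound $\log(d+\kappa)$.** Use Algorithm 1, and put $A=\frac1N\sum_iA_i$. Each $A_i$ is the Hessian at $0$ of the smoothed $F_i$, so it is symmetric. Proposition 5.1 with $n=1$ gives
$$\|G(x)-g-Ax\|\le\Lambda\max\{\|x\|,r\}\qquad\text{for }\|x\|\le2r.\tag{6}$$

Let $M=A+3\Lambda I$. Applying (1) and (6) at $\pm x$, with $\|x\|=r$, gives
$$x^\top Mx\ge|\langle g,x\rangle|+\Lambda r^2 .$$
Thus $M\succeq\Lambda I$. Also $x^\circ=-M^{-1}g$ has norm at most $r$. Otherwise its positive multiple $x$ of norm $r$ would satisfy $x^\top Mx\le|\langle g,x\rangle|$.

Testing $A_i-A$ against two unit vectors gives $\|A_i-A\|\le\zeta/\rho$. Since $\zeta\le\sqrt\kappa\Lambda r$,
$$\|A_i-A\|\le\frac{\Lambda\sqrt\kappa}{6(1+\kappa)}\le\frac\Lambda{12}.$$
The identity $(A_i+3\Lambda I)(x_i-x^\circ)=g-g_i-(A_i-A)x^\circ$ now yields $\|x_i\|\le2(1+\sqrt\kappa)r$. Averaging the equations that define the $x_i$ gives
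$$\|M\hat x+g\|=\Big\|\frac1N\sum_i(A_i-A)x_i\Big\|\le\Lambda r .$$
Hence $\|\hat x\|\le2r$, and (6) gives $\|G(\hat x)\|\le9\Lambda r$. The error is at most $81\mathcal F\Lambda\lesssim\mathcal FL_h\log(d+\kappa)$.

**Upper bound for two workers.** Put $q=\lceil\log_2(1+\kappa)\rceil$, $t=2^q$ and $\lambda=4Z(2q+1)$. With $t_1=t$ and $t_2=-t$, worker $i$ minimizes
$$t_i^{-2}F_i(t_ix)+(1-1/t_i)\langle g_i,x\rangle+\tfrac\lambda2\|x\|^2,$$
which is coercive by (5). Let $Q_i=(G(t_ix_i)-g)/t_i$. Optimality and Assumption 3.3 give
$$\|Q_i+g_i+\lambda x_i\|\le2\zeta/t.$$

In the notation of Lemma B.2 with $H=G$,
$$Q_2=\Delta_t(-tx_2,x_2),\qquad\tfrac12(Q_1+Q_2)=\Delta_{2t}(-tx_2,\hat x).$$
Applying that lemma with $q$ and with $2q$, respectively, gives
$$\|G(x_2)+\lambda x_2\|\le\tfrac\lambda4\|x_2\|+2\zeta,\qquad\|G(\hat x)+\lambda\hat x\|\le\tfrac\lambda4\|\hat x\|+\frac{Z\|x_2\|+2\zeta}t .$$
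By Lemma B.3, $\lambda\|x_2\|\le\sqrt{\lambda\mathcal F}+4\zeta$. The last fraction is therefore at most $7\sqrt{\lambda\mathcal F}$. A second application of Lemma B.3 gives error $O(\lambda\mathcal F)$.

**Rescaling of lower bounds.** Replacing $F_i(x)$ by $\mathcal FF_i(x\sqrt{\Lambda/\mathcal F})$ multiplies the gap by $\mathcal F$, both Lipschitz constants by $\Lambda$, and squared gradients by $\mathcal F\Lambda$. So a constant lower bound on the instances of Lemma B.5 implies, for either class of protocols,
$$\mathcal E\gtrsim\mathcal F\min\{L_g,\ KL_h,\ \kappa L_h/\zeta_0^2\}.\tag{7}$$
Suppose $\zeta_0\le e^{CK}$ and $K\le1+c_1\log(1+\kappa)$, with $c_1$ a small absolute constant. Then $\zeta_0^2\lesssim\sqrt{1+\kappa}$. Since $\kappa/\sqrt{1+\kappa}\ge\log(1+\kappa)$,
$$\mathcal E\gtrsim\mathcal F\min\{L_g,\ KL_h,\ L_h\log(1+\kappa)\}.\tag{8}$$

Now consider an averaging protocol with error at most $\varepsilon^2/4$ on instances (2). Let $T_k$ be the expected contribution of team $k$ to $\hat x$. It depends only on $(P_k,u_k)$, and Lemma B.5 gives
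$$\Big\|\sum_kT_k-x^*\Big\|\le\varepsilon.\tag{9}$$

**Lower bound $\log(1+\kappa)$.** Use two teams and $K=\lceil c_1\log(1+\kappa)\rceil$. Work in the first coordinate, with $P_k(x)=\alpha_kx^2/2$, $\alpha_k\in[0,1]$, $|\alpha_1-\alpha_2|\le1/K$ and $U=K$.

Fix the input of team 2 at $(\alpha,-y)$. Compare the inputs $(\alpha,y)$, $(\alpha,y+1)$ and $(\alpha+1/K,y)$ for team 1. By (9),
$$\Big|T_1(\alpha,y+1)-T_1(\alpha,y)-\frac1{1+a\alpha}\Big|\le2\varepsilon,\qquad|T_1(\alpha+\tfrac1K,y)-T_1(\alpha,y)|\le2\varepsilon .$$
The increments of $T_1$ sum to zero around the boundary of $[0,1]\times[0,K]$, which has $4K$ steps. Hence $Ka/(1+a)\le8K\varepsilon$. So $\varepsilon\ge c$, and (8) applies.

**Lower bound $\min\{\kappa^{1/3},\log d\}$ for $N\ge3$.** Assume $\kappa\ge1$ and $d\ge16$, since otherwise the previous bound proves the theorem. Let
$$K=\lfloor\min\{\kappa^{1/3},\log_{16}d\}\rfloor,\qquad m=16^K.$$
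Give three teams the same function from Lemma B.4, with $v_j=e_j$ and all $\theta_j=1$. Let $t\in[K,2K]$ be a power of two, and take $U=2t$.

The minimizer $x^*(u)$ is odd in $u$. Since $m^{-1/2}\le\tau$,
$$x^*(e_j)=\frac{e_j}{1+a\beta},\qquad x^*(y)=y\quad\text{for }y\in\{\pm m^{-1/2}\}^m.\tag{10}$$

Replace each $T_k$ by its odd part, which preserves (9), and write $T=T_1$. The inputs $(y,-y,0)$ and $(y,0,-y)$ show that $T_2$ and $T_3$ are within $\varepsilon$ of $T$. The input $(y,y',-y-y')$ then gives
$$\|T(y+y')-T(y)-T(y')\|\le3\varepsilon\tag{11}$$
whenever the three arguments have norm at most $2t$. For a unit vector $y$, the input $(y,0,0)$ and repeated doubling in (11) give
$$\|T(ty)/t-x^*(y)\|\le4\varepsilon.\tag{12}$$

Take independent uniform signs $s_j$. For a set $E$ of $4^l$ indices, define
$$y_E=2^{-l}\sum_{j\in E}s_je_j,\qquad R_E=T(ty_E)-2^{-l}\sum_{j\in E}s_jT(te_j).$$
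Split $E$ into four equal parts $E'$, so that $2y_E=\sum_{E'}y_{E'}$. Four uses of (11) give $\|R_E-\frac12\sum_{E'}R_{E'}\|\le6\varepsilon$. The $R_{E'}$ are independent and, by oddness, centered. Since $R_E=0$ for singletons, induction gives $\|R_E\|_{L^2}\le6l\varepsilon$.

Take $l=2K$, divide by $t$, and use (10) and (12):
$$\frac{a\beta}{1+a\beta}=\Big\|x^*(y_E)-m^{-1/2}\sum_js_jx^*(e_j)\Big\|_{L^2}\le4\varepsilon+12\varepsilon+4\varepsilon .$$
Thus $\varepsilon\ge c$. Here $\zeta_0=O(K)$ and $K^3\le\kappa$, so (7) gives $\mathcal E_{\rm avg}\gtrsim\mathcal F\min\{L_g,KL_h\}$. Finally, $\max\{K,\log(1+\kappa)\}\gtrsim\Phi$. ∎

### B.6 Proof of Theorem 4.2

**Selection rule.** Fix $1\le n\le d$ and set
$$q=\lceil\log_2(3\sqrt{d/n})\rceil,\quad\Lambda=Z(q+3),\quad r=\sqrt{\mathcal F/\Lambda},\quad\rho=3r/\sqrt n .$$
By Proposition 5.1, $Q=\frac1N\sum_i\mathcal T_{n,\rho}G_i$ is within $\Lambda r$ of $G$ on the ball of radius $r$. Suppose the server knows a polynomial $\tilde Q$ within $\Lambda r$ of $Q$ on that ball. It returns a minimizer $\hat x$ of $\|\tilde Q\|$ over the ball.

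A minimizer $y$ of $f+\Lambda\|\cdot\|^2$ has $\|y\|\le r$ and $\|G(y)\|\le2\Lambda r$. Hence $\|G(\hat x)\|\le6\Lambda r$, and the error is at most $36\mathcal F\Lambda$.

**Encoding.** Polynomial maps of degree at most $n$ form a space of dimension $D=d\binom{d+n}n$. Equip it with the supremum norm on the ball. By Auerbach's lemma, it has a basis whose vectors and coordinate functionals all have norm one.

Each worker rounds the coordinates of $\mathcal T_{n,\rho}G_i$ to integer multiples of $\Lambda r/D$. The average of the rounded polynomials is a valid $\tilde Q$. Moreover,
$$\|Q\|\le\sqrt{2L_g\mathcal F}+L_gr+\Lambda r\le2\Lambda r(1+L_g/L_h).$$
In each coordinate, the sum of the workers' integers therefore has absolute value at most $M_0=\lceil2ND(2+L_g/L_h)\rceil$. The workers send residues modulo $2M_0+1$, which determine these sums. This costs $O(D(\ell+\log D))$ bits per worker, whatever $\zeta$ is.

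**Choice of degree.** Take
$$n=\max\{1,\min\{d,\lfloor(\log S)^2/(144d)\rfloor\}\}.$$
If $n=1$, the cost is $O(d^2\ell)$. Otherwise,
$$\log D\le\log d+n\log(2ed/n)\le3\sqrt{nd}\le\tfrac14\log S,$$
and the cost is $O(\ell\sqrt S)$. In both cases it is at most $S$. Finally, $d/n\le\max\{1,288(d/\log S)^2\}$, so $\Lambda\lesssim L_h\log(2+d/\log S)$. ∎

### B.7 Proof of Theorem 4.3

By monotonicity in $\zeta$, assume $\kappa<\infty$. Put $B=NS$ and
$$K=\max\Big\{1,\ c_1\min\Big\{\log(1+\kappa),\ \frac d{\sqrt B}+\log\frac d{\log B}\Big\}\Big\},$$
where $c_1\le1/200$ is small enough for (8). It suffices to prove a constant lower bound on instances (2) with $\zeta_0\le e^{CK}$. We use a random instance, so we may fix the protocol's randomness.

Take two teams and the variables of Lemma B.6. Let $X^k$ be $Y^k$ with each entry clipped to $[-1,1]$, and let $\bar X=\pi_1X^1+\pi_2X^2$. Team $k$ receives $u_k$ and a function $P_k$ determined by $X^k$. Note that $u=v_J$. We arrange three properties, with $\sigma\le1$.

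1. On an event $\mathcal G$ of probability at least $1-1/512$, Lemma B.5 applies with $U\le e^{CK}$.
2. $W(v_J)=\beta p^{-1/2}V_J\bar X_J$, for fixed isometries $V_j:\mathbb R^p\to\mathbb R^d$ and some $\beta\in[\frac12,1]$.
3. The bound in Lemma B.6 is at most $\sqrt p/8$.

**Case 1: $K\le\frac1{10}\log(d/\log B)$.** This includes $K=1$, because $\log B\le cd$. Set
$$p=1,\quad m=\lceil e^K(512B)^2\rceil,\quad\sigma=m^{-1/8},\quad\nu^{-2}=\log m,\quad d'=\lceil320e^{4K}\log m\rceil.$$
Then $d'\le Ce^{5K}\log B\le C\sqrt{d\log B}\le d$. By Hoeffding's inequality and a union bound, there are $m$ normalized sign vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $\tau^2/8$ in absolute value. Let $P_k=P_{X^k}$ as in Lemma B.4.

Property 2 holds with $V_j=v_j$. The bound in Lemma B.6 equals $2\sqrt{2B}\,m^{-1/4}\le1/8$, which is property 3. With the required probability,
$$\|X^1-X^2\|_\infty\le Cm^{-1/8}\sqrt{\log m}\lesssim1/K,\qquad\|\nu z\|\le Ce^{2K},$$
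where we used $K\le\log m$. Since $P_\theta$ is linear in $\theta$, Lemma B.4 gives property 1.

**Case 2: $K>\frac1{10}\log(d/\log B)$.** Now $1<K\le c_1d/\sqrt B+10c_1K$, so $K\le d/(100\sqrt B)$. In particular, $B\le d^2$, and hence $\sqrt d\le2e^{10K}$. Set
$$m=p=\lfloor d/2\rfloor,\qquad d'=2m,\qquad\sigma=1/K,\qquad\nu=1 .$$
Write the first $2m$ coordinates as $(x',x'')$. Take $P_k=m^{-1/2}x'^\top X^kx''$ and $v_j=(e_j,0)$.

Property 2 holds with $\beta=1$ and $V_jy=(0,y)$. Property 3 holds because $m\ge26K\sqrt B$.

For property 1, we use the following fact (Vershynin, 2018, Theorem 4.4.5). An $m\times m$ matrix with independent centered entries of sub-Gaussian norm at most $b$ has operator norm at most $Cb(\sqrt m+t)$, with probability at least $1-2e^{-t^2}$. Thus, with the required probability,
$$\|X^k\|\le C\sqrt m,\qquad\|X^1-X^2\|\le C\sqrt m/K,\qquad\|z\|\le C\sqrt d .$$
Since $[\nabla P_k]=0$, property 1 follows.

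**From optimization to estimation.** Extend the protocol arbitrarily to inputs on which it is undefined. Let $w=W(v_J)$, so that $\|w\|\le1$. Let $\hat w=(v_J-\hat x)/a$, and let $\tilde w$ be its projection onto the unit ball.

Gaussian integration by parts in each entry gives
$$p^{-1/2}\,\mathbb E\langle V_J^\top w,\theta_J\rangle=\beta\,\mathbb P\big(|\mathcal N(0,1+\sigma^2)|\le1\big)\ge\tfrac14 .$$
The vector $V_J^\top\tilde w$ depends only on $J$ and the messages. By Lemma B.6, the same expression with $\tilde w$ in place of $w$ is at most $1/8$. Since $\mathbb E\|\theta_J\|^2=p$, Cauchy–Schwarz gives $\mathbb E\|\tilde w-w\|^2\ge1/64$. As $\|\tilde w-w\|\le\min\{2,\|\hat w-w\|\}$,
$$\mathbb E\big[\|\hat w-w\|^2\,\mathbf 1_{\mathcal G}\big]\ge1/128 .$$

On $\mathcal G$, we have $G(\hat x)/a=W(\hat x)-\hat w$ and
$$\|W(\hat x)-w\|\le\frac{\|\hat w\|}{100}\le\frac{1+\|\hat w-w\|}{100}.$$
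Hence $\|\hat w-w\|\le2\|G(\hat x)\|/a+1/50$. Since $1/50<1/\sqrt{128}$, we obtain $\mathbb E[\|G(\hat x)\|^2\mathbf 1_{\mathcal G}]\ge c$.

This holds for every value of the protocol's randomness. Some instance in $\mathcal G$ therefore has expected error at least $c$, and (8) completes the proof. ∎
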